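\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\law}{\mathcal{L}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}

\title{A second law for block sums under the FKG lattice condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider real random variables of finite variance which satisfy the FKG
lattice condition, such as the spins of a ferromagnet. We prove that the
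entropy power of the sum over a finite set, conditioned on all the variables
outside that set, is super-additive. There is no error term and no normal
perturbation. For a stationary system, the conditional entropy of the
normalised sum over a cube therefore cannot decrease when the side is
multiplied by an integer. If the system is ergodic and this entropy is finite
for some cube, it converges to the entropy of a normal whose variance, possibly
infinite, is the susceptibility given the tail $\sigma$-field. If moreover the
susceptibility is finite, the whole field of block sums converges to white
noise in relative entropy per site. Examples show that monotonicity fails
without the conditioning, fails between consecutive side lengths, and fails
under the FKG inequalities alone.
\end{abstract}

\section{Introduction and notation}

Gnedenko and Korolev \cite{GK} asked for probabilistic counterparts of the
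second law of thermodynamics. For independent identically distributed
summands, both halves of such a law are known. The entropy of the normalised
sum increases: along multiples by the entropy power inequality \cite{Stam}, and
at every step by the theorem of Artstein, Ball, Barthe and Naor \cite{ABBN}.
If it is ever finite, it tends to the Gaussian maximum, as Barron
\cite{Barron} proved.

Johnson \cite{J1} took these questions to interacting systems. He treated
stationary fields with finite susceptibility which obey the FKG inequalities,
meaning that increasing functions are non-negatively correlated. This is the
setting of Newman's Central Limit Theorem \cite{Newman}. After adding a normal
of fixed variance to every spin, Johnson obtained convergence of Fisher
information from a sub-additive relation with an error term of order
$\cov^{1/3-\epsilon}$. Because of the error term, this approach does not show
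that any entropy increases.

We identify an entropy which does increase, for ferromagnets in every
dimension and at every temperature. It is the entropy of a block sum
\emph{given the spins outside the block}. We then use its monotonicity to find
its limit, without appealing to any Central Limit Theorem.

Throughout, $(X_u)$ is a finite or countable family of real random variables
with finite variances, and $(Z_u)$ is an independent family of independent
standard normals. We write $\phi$ and $\Phi$ for the standard normal density
and distribution function. The words `increasing' and `decreasing' are meant
in the weak sense.

\begin{condition}[Lattice Condition]\label{c:lattice}
For every finite set $A$ and every $\tau>0$, the density $p$ of
$(X_u+\sqrt\tau Z_u)_{u\in A}$ satisfies
\begin{equation}\label{e:mtp}
p(x\vee y)\,p(x\wedge y)\geq p(x)\,p(y)\qquad\text{for all }x,y.
\end{equation}
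\end{condition}

The perturbation here only serves to treat all laws at once. By Karlin and
Rinott \cite{KR}, property \eqref{e:mtp} is preserved by products and by
integrating out variables. Hence Condition \ref{c:lattice} holds whenever the
finite marginals have densities, with respect to some product measure, which
satisfy \eqref{e:mtp}. It is also preserved by weak limits. It therefore holds
for limits of finite-volume Gibbs measures with fixed boundary conditions,
energy $-\sum J_{uw}x_ux_w$ with $J_{uw}\geq0$, and arbitrary single-spin
measures. It implies the FKG inequalities, and is strictly stronger.

\begin{definition}
For $U$ of finite variance and a $\sigma$-field $\G$, put
$h(U|\G)=-\E\log f(U)$ if $U$ almost surely has a conditional density $f$
given $\G$, and $h(U|\G)=-\infty$ otherwise. For a finite non-empty set $A$, let
$S_A=\sum_{u\in A}X_u$ and $\F_A=\sigma(X_u:u\notin A)$, and define
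$$
N(A)=\frac{e^{2h(S_A|\F_A)}}{2\pi e},\qquad
H(A)=h\Big(\frac{S_A}{\sqrt{|A|}}\,\Big|\,\F_A\Big)
=\frac12\log\frac{2\pi e\,N(A)}{|A|}.
$$
\end{definition}

\begin{theorem}\label{t:super}
Under Condition \ref{c:lattice}, for any disjoint finite sets $A$ and $B$,
$$N(A\cup B)\geq N(A)+N(B).$$
\end{theorem}

For independent variables this is the entropy power inequality. For a field
indexed by $\Z^d$, write $B_n=\{1,\dots,n\}^d$. Iterating the theorem gives the
first half of a second law.

\begin{corollary}\label{c:second}
For a stationary field satisfying Condition \ref{c:lattice},
$H(\Lambda)\geq H(A)$ whenever $\Lambda$ is a finite disjoint union of
translates of $A$. In particular
$$H(B_{kn})\geq H(B_n)\qquad\text{for all integers }k,n\geq1.$$
\end{corollary}

For the second half we need one further assumption. It is clearly necessary,
and for independent identically distributed variables it is exactly Barron's
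hypothesis.

\begin{condition}[Finite Entropy]\label{c:entropy}
$N(A)>0$ for some finite set $A$.
\end{condition}

This holds if the conditional density of one spin has Fisher information with
finite mean, by Stam's inequality between entropy power and Fisher information
\cite{Stam}. Lattice $\varphi^4$ fields of finite variance are an example. It
also holds for any field, including an Ising model, after a normal
perturbation of any positive variance.

Let $\T=\bigcap_A\F_A$ be the tail $\sigma$-field, and set
$$
v=\sum_u\cov(X_0,X_u),\qquad v_*=\sum_u\E\cov(X_0,X_u\,|\,\T).
$$
Under Condition \ref{c:lattice} both series have non-negative terms. A
\emph{van Hove sequence} is a sequence of finite subsets of $\Z^d$ in which the
proportion of boundary sites tends to zero.

\begin{theorem}\label{t:limit}
Consider a stationary ergodic field satisfying Conditions \ref{c:lattice} and
\ref{c:entropy}. Along every van Hove sequence $\Lambda_j$,
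$$
\lim_j H(\Lambda_j)=\sup_A H(A)=\tfrac12\log(2\pi e\,v_*)\in(-\infty,\infty].
$$
\end{theorem}

No rate of decay of correlations is assumed. If $\T$ is trivial then $v_*=v$,
so under these hypotheses the entropies are bounded above exactly when the
following holds.

\begin{condition}[Finite Susceptibility]\label{c:sus}
$v<\infty$.
\end{condition}

Write $D$ for relative entropy, $\law$ for law, and $\gamma_v$ for the centred
normal law of variance $v$. The block spins are
$U_{n,j}=n^{-d/2}S_{B_n+nj}$, for $j\in\Z^d$.

\begin{theorem}\label{t:clt}
Consider a stationary field of mean zero satisfying Conditions
\ref{c:lattice}, \ref{c:entropy} and \ref{c:sus}. Then the field is ergodic and
$v_*=v$. The deficit $\Delta_n=\frac12\log(2\pi ev)-H(B_n)$ satisfies
$\Delta_{kn}\leq\Delta_n$ and $\Delta_n\to0$. Moreover, for every finite
$J\subset\Z^d$,
$$
\E D\big(\law(U_{n,0}|\F_{B_n})\,\big\|\,\gamma_v\big)\leq\Delta_n,\qquad
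D\big(\law((U_{n,j})_{j\in J})\,\big\|\,\gamma_v^{\otimes J}\big)
\leq|J|\,\Delta_n.
$$
\end{theorem}

Corollary \ref{c:second} has three restrictions: the entropy is conditional,
the sides must divide one another, and the lattice condition is assumed in
place of the FKG inequalities. Section \ref{s:examples} shows that the
statement becomes false if any one of them is removed.

The closest earlier result is due to Madiman, Melbourne and Roberto
\cite[Corollary 5.5]{MMR}, following work of Takano \cite{Takano} and Johnson
\cite{J2} on dependent entropy power inequalities. For a joint density
satisfying \eqref{e:mtp}, their result gives
$N(\Lambda)\geq\sum_{u\in\Lambda}N(\{u\})$. This compares a block with single
spins. It cannot be iterated to compare two scales, since block sums need not
satisfy \eqref{e:mtp}; even the sum of two independent vectors with this
property can lose it \cite[p.~486]{KR}. Entropy methods for dependent block
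sums go back to Carlen and Soffer \cite{CS}. A conditional form of Barron's
theorem, for independent summands with side information, is proved in
\cite{Ye}.

Our proof uses neither Fisher information nor de Bruijn's identity. The score
function of a block sum need not be monotone, so the FKG inequalities give it
no sign. We work instead with the increasing map which makes the block sum
conditionally normal. The use of such maps is borrowed from Rioul's proof of
the entropy power inequality \cite{Rioul}. We combine them with a Bessel
inequality for negatively correlated functions, a device which Duminil-Copin,
Ioffe and Velenik \cite{DIV} applied to binary FKG fields.

\section{Entropy and block sums}

Put $\xi_A=S_A-\E(S_A|\F_A)$ and $V(A)=\E\xi_A^2$. For $A\subset\Lambda$,
\begin{equation}\label{e:basic}
N(A)\leq N(\Lambda)\leq V(\Lambda).
\end{equation}
The first bound holds because
$h(S_\Lambda|\F_\Lambda)\geq h(S_\Lambda|\F_A)=h(S_A|\F_A)$. The second follows
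from the maximum entropy property of the normal and Jensen's inequality.

\begin{definition}
Suppose $N(A)>0$, and let $f_A$ be the conditional density of $S_A$ given
$\F_A$. Define the random functions
$$
g_A(s)=\Phi^{-1}\Big(\int_{-\infty}^s f_A\Big),\qquad
g_A'(s)=\frac{f_A(s)}{\phi(g_A(s))},
$$
with $g'_A=0$ where $g_A$ is infinite. The \emph{normal score} and the
\emph{local scale} of $A$ are
$$W_A=g_A(S_A),\qquad T_A=1/g_A'(S_A)=\phi(W_A)/f_A(S_A).$$
\end{definition}

Given $\F_A$, the variable $W_A$ is standard normal. Since $S_A$ has finite
variance and finite conditional entropy, $\log f_A(S_A)$ is integrable. Hence
so is $\log T_A$, and
\begin{equation}\label{e:logT}
\E\log T_A=\tfrac12\log N(A).
\end{equation}
For any finite $A$ we also use the function
$\Gamma_A(y)=\E(\xi_A I(S_A>y)\,|\,\F_A)$, computed from the regular
conditional law of $S_A$. It is non-negative, and by Fubini's theorem
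\begin{equation}\label{e:Gamma}
\E\int\Gamma_A(y)\,dy=V(A).
\end{equation}

The results of this section rest on the following inequalities, which are
proved in Section \ref{s:proof}.

\begin{theorem}\label{t:key}
Assume Condition \ref{c:lattice}. Let $A_1,\dots,A_m$ be disjoint subsets of a
finite set $\Lambda$ with $N(\Lambda)>0$. Then
\begin{equation}\label{e:keyV}
\sum_{i=1}^m\E\int\Gamma_{A_i}(S_{A_i}+t)\,g'_\Lambda(S_\Lambda+t)\,dt
\leq\Big(\sum_{i=1}^mV(A_i)\Big)^{1/2}.
\end{equation}
If also $N(A_i)>0$ for every $i$, then
\begin{equation}\label{e:keyT}
\sum_{i=1}^m\Big(\E\,\frac{T_{A_i}}{T_\Lambda}\Big)^2\leq1.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t:super}]
If $N(A)$ or $N(B)$ is zero, use \eqref{e:basic}. Otherwise let
$\Lambda=A\cup B$. By Jensen's inequality and \eqref{e:logT},
$$
\big(\E(T_A/T_\Lambda)\big)^2\geq\exp(2\E\log T_A-2\E\log T_\Lambda)
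=N(A)/N(\Lambda),
$$
and likewise for $B$. Now apply \eqref{e:keyT}.
\end{proof}

For the rest of this section the field is stationary and satisfies Condition
\ref{c:lattice}. We realise it on $\mathbb{R}^{\Z^d}$ with shifts $\theta_u$,
and choose the conditional laws so that they commute with the shifts. We first
identify the natural upper bound for the entropy.

\begin{lemma}\label{l:var}
For every finite $\Lambda$ we have $V(\Lambda)\leq v_*|\Lambda|$. Also
$V(B_n)/n^d\to v_*$.
\end{lemma}

\begin{proof}
Let $c_\Lambda(u,w)=\E\cov(X_u,X_w|\F_\Lambda)$, and define $c(u,w)$ in the same
way using $\T$. By Lemma \ref{l:signs} below, $c_\Lambda\geq0$. For
$\Lambda\supset Q=[-r,r]^d\cap\Z^d$,
$$
\|\E(X_u|\F_\Lambda)-\E(X_u|\T)\|_2\leq\|\E(X_u|\F_Q)-\E(X_u|\T)\|_2,
$$
and the right side tends to zero as $r\to\infty$, by reverse martingale
convergence. So for fixed $w$, $c_\Lambda(0,w)\to c(0,w)$ uniformly over such
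$\Lambda$. In particular $c(u,w)=c(0,w-u)\geq0$, and
$$V(\Lambda)\leq\E\var(S_\Lambda|\T)=\sum_{u,w\in\Lambda}c(u,w)
\leq v_*|\Lambda|.$$
For the lower bound, write $V(B_n)=\sum_{u,w\in B_n}c_{B_n}(u,w)$. Keep only the
terms in which $|w-u|\leq\ell$ and $u$ is at distance more than $r$ from the
boundary. Then let $n$, $r$ and $\ell$ tend to infinity, in that order.
\end{proof}

\begin{lemma}\label{l:erg}
If the field is ergodic, then for every $n$ and every integrable function $G$
of the field,
$$k^{-d}\sum_{u\in\{0,\dots,k-1\}^d}G\circ\theta_{nu}\to\E G
\quad\text{in $L^1$ as }k\to\infty.$$
Condition \ref{c:sus} implies ergodicity.
\end{lemma}

\begin{proof}
Suppose first that $G$ is bounded, increasing and depends on finitely many
spins. Its translates are non-negatively correlated. So the variance of the
displayed sum is at most that of the sum of $G\circ\theta_u$ over all
$u\in\{0,\dots,kn-1\}^d$, which is $o(k^{2d})$ by the mean ergodic theorem. Such
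functions span a dense subspace of $L^1$, and the first claim follows.

Next let $G$ be a Lipschitz function of the spins in a finite set $C$, with
constant $L$ in each. Put $P=\sum_{u\in B_n}G\circ\theta_u$ and
$P'=L\sum_{u\in B_n}S_{C+u}$. Both $P'+P$ and $P'-P$ are increasing, so their
covariance is non-negative. This says that
$\var P\leq\var P'\leq L^2|C|^2vn^d$. If $v<\infty$, the ergodic averages of a
dense class of functions therefore converge to constants.
\end{proof}

Now assume ergodicity and Condition \ref{c:entropy}, and put
$\nu=\sup_nN(B_n)/n^d$. By \eqref{e:basic}, $\nu>0$. For fixed $n$, all but a
vanishing proportion of the $j$th set of a van Hove sequence can be covered by
disjoint translates of $B_n$ lying inside it. Theorem \ref{t:super} therefore
gives
\begin{equation}\label{e:fekete}
\liminf_jN(\Lambda_j)/|\Lambda_j|\geq\nu,\qquad\text{and in particular}\qquad
N(B_n)/n^d\to\nu.
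\end{equation}
If $\nu$ is finite, the entropy gained by further blocking tends to zero. The
next lemma shows that this forces the local scale to become constant.

\begin{lemma}\label{l:flat}
If $\nu<\infty$, then $R_n=T_{B_n}/\sqrt{\nu n^d}$ tends to $1$ in probability.
\end{lemma}

\begin{proof}
Fix $n$ with $N(B_n)>0$. Tile $B_{kn}$ by $m=k^d$ translates of $B_n$, with
local scales $T_1,\dots,T_m$. By \eqref{e:keyT} and Cauchy--Schwarz,
$\E(\sum_iT_i/T_{B_{kn}})\leq\sqrt m$. Jensen's inequality and \eqref{e:logT}
give
\begin{equation}\label{e:amgm}
\E\log\Big(\frac1m\sum_iT_i\Big)\leq\frac12\log\frac{N(B_{kn})}{m}
\leq\frac12\log(\nu n^d).
\end{equation}
Let $T_i'=\min(T_i,K)$. The variable
$\log(m^{-1}\sum T_i')-m^{-1}\sum\log T_i'$ is non-negative. By Lemma
\ref{l:erg} it converges in probability, as $k\to\infty$, to
$\log\E T_1'-\E\log T_1'$. Fatou's lemma and \eqref{e:amgm} now show that
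$\E T_1'\leq\sqrt{\nu n^d}$. Letting $K\to\infty$ gives $\E R_n\leq1$. Hence
$$
\E(R_n-1-\log R_n)\leq-\E\log R_n=\frac12\log\frac{\nu n^d}{N(B_n)}\to0
$$
by \eqref{e:fekete}. The function $r-1-\log r$ is non-negative, and is bounded
away from zero outside any neighbourhood of $r=1$.
\end{proof}

This controls the conditional density at typical points, but it does not rule
out gaps in the support. For that we average a local modification over the
block, in the spirit of the smoothing estimates of R\"ollin and Ross \cite{RR}.

\begin{lemma}\label{l:shift}
Let $\delta_n(t)=\sup_\psi|\E\psi(S_{B_n}+t)-\E\psi(S_{B_n})|$. Here the
supremum is over random functions $\psi:\mathbb R\to[0,1]$ which are jointly
measurable in their argument and $\F_{B_n}$. Then $\delta_n(t)\to0$ for each
real $t$.
\end{lemma}

\begin{proof}
Fix a cube $A$ with $N(A)>0$, and define
$$
a=\min\Big(1,\frac{f_A(S_A+t)}{f_A(S_A)}\Big),\qquad
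b=\min\Big(1,\frac{f_A(S_A-t)}{f_A(S_A)}\Big).
$$
Both have mean $\alpha(t)=\E\int\min(f_A(y),f_A(y+t))\,dy$. Translation is
continuous in $L^1$, so $\alpha(t)>0$ for small $|t|$.

Whenever $A+u\subset B_n$, conditioning on $\F_{A+u}$ and changing variables
gives
$$
\E\big[(a\circ\theta_u)\,\psi(S_{B_n}+t)\big]
=\E\big[(b\circ\theta_u)\,\psi(S_{B_n})\big].
$$
Let $\bar a_n$ and $\bar b_n$ be the averages of $a\circ\theta_u$ and
$b\circ\theta_u$ over these $u$. By the ergodic theorem,
$$
\alpha(t)\,\delta_n(t)\leq\E|\bar a_n-\alpha(t)|+\E|\bar b_n-\alpha(t)|\to0.
$$
This proves the lemma for small $|t|$. The general case follows from
$\delta_n(s+t)\leq\delta_n(s)+\delta_n(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:limit}]
By \eqref{e:basic} and Lemma \ref{l:var}, $N(A)\leq v_*|A|$ for every $A$. In
view of \eqref{e:fekete}, it remains to show that $v_*\leq\nu$. We may assume
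that $\nu<\infty$.

Fix $n$ and tile $\Lambda=B_{kn}$ by $m=k^d$ translates $A_i$ of $B_n$. Put
$\rho(s)=\sqrt{\nu mn^d}\,g'_\Lambda(s)$. By Lemma \ref{l:flat},
$\rho(S_\Lambda)\to1$ in probability as $k\to\infty$. Lemma \ref{l:shift},
applied to $\psi=(1-\rho)_+$, then shows that
$$\epsilon_k(t):=\E\big(1-\rho(S_\Lambda+t)\big)_+\to0
\qquad\text{for every }t.$$
For non-negative $\Gamma$, $\rho$ and $L$ we have
$\Gamma\rho\geq\min(\Gamma,L)-L(1-\rho)_+$. Multiplying \eqref{e:keyV} by
$\sqrt{\nu n^d/m}$ and using stationarity, we obtain
\begin{align*}
\sqrt{\nu n^d\,V(B_n)}
&\geq\frac1m\sum_i\E\int\Gamma_{A_i}(S_{A_i}+t)\,\rho(S_\Lambda+t)\,dt\\
&\geq\E\int_{-L}^L\min\big(\Gamma_{B_n}(S_{B_n}+t),L\big)\,dt
-L\int_{-L}^L\epsilon_k(t)\,dt.
\end{align*}
Let $k\to\infty$ and then $L\to\infty$. By \eqref{e:Gamma}, the right side tends
to $V(B_n)$. Thus $V(B_n)\leq\nu n^d$ for every $n$, and Lemma \ref{l:var} gives
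$v_*\leq\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:clt}]
The field is ergodic by Lemma \ref{l:erg}. By Condition \ref{c:entropy}, $X_0$
is not constant. Lemma \ref{l:tail} below and Condition \ref{c:sus} then show
that every truncation of $X_0$ has constant conditional expectation given $\T$.
So $\E(X_u|\T)=0$ for all $u$, and $v_*=v$. The claims about $\Delta_n$ now
follow from Corollary \ref{c:second} and Theorem \ref{t:limit}.

Since $\E U_{n,0}^2\leq v$,
$$
\E D\big(\law(U_{n,0}|\F_{B_n})\,\|\,\gamma_v\big)
=\tfrac12\log(2\pi v)+\frac{\E U_{n,0}^2}{2v}-H(B_n)\leq\Delta_n.
$$
For the last bound, order $J$ and use the chain rule. The other block spins are
$\F_{B_n+nj}$-measurable, so the entropy of $U_{n,j}$ given its predecessors is
at least $H(B_n)$. The same calculation bounds each term by $\Delta_n$.
\end{proof}

\section{Proof of super-additive relation}\label{s:proof}

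In this section we assume Condition \ref{c:lattice}, but not stationarity. The
main point is that the normal scores of disjoint blocks are negatively
correlated. We prove this for finite perturbed systems and pass to the limit.

Choose finite sets $C_k$ increasing to the whole index set, and put
$Y_u=Y_u^{(k)}=X_u+Z_u/k$ for $u\in C_k$. This vector has a smooth positive
density satisfying \eqref{e:mtp}. We use two standard properties of such
densities \cite[Section 4]{KR}.
\begin{itemize}
\item[(F1)] Given the values of any set of coordinates, possibly empty,
increasing square-integrable functions of the others have non-negative
covariance.
\item[(F2)] The conditional law of any set of coordinates, given a disjoint
set, is stochastically increasing in the given values.
\end{itemize}
For $A\subset C_k$, let $\G_{A,k}=\sigma(Y_u:u\in C_k\setminus A)$. Define
$S_{A,k}$, $\xi_{A,k}$ and $W_{A,k}$ from $(Y_u)_{u\in C_k}$ just as $S_A$,
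$\xi_A$ and $W_A$ were defined from $(X_u)$.

\begin{lemma}\label{l:approx}
If $G_k\to G$ in $L^2$ and $G$ is a function of $(X_u)$, then
$\E(G_k|\G_{A,k})\to\E(G|\F_A)$ in $L^2$. In particular $\xi_{A,k}\to\xi_A$ in
$L^2$. If $N(A)>0$, then also $W_{A,k}\to W_A$ in $L^2$.
\end{lemma}

\begin{proof}
Conditional expectation is a contraction, so we may take $G_k=G$. Put
$G'=\E(G|\F_A)$. The normals are independent of $(X_u)$, so
$\E(G|\G_{A,k})=\E(G'|\G_{A,k})$. We can approximate $G'$ in $L^2$ by a bounded
continuous function of finitely many $X_u$ with $u\notin A$. The same function
of the $Y_u$ is $\G_{A,k}$-measurable for large $k$, and converges to it. Hence
the distance from $G'$ to $L^2(\G_{A,k})$ tends to zero. This proves the first
claim.

If $N(A)>0$, then $S_A$ has no atoms, so the first claim applies to
$G_k=I(S_{A,k}\leq s)$. Any subsequence therefore has a further subsequence
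along which, almost surely, the conditional distribution functions converge at
all rational $s$. The limit is a continuous distribution function, so the
convergence is uniform in $s$. Along this subsequence $W_{A,k}\to W_A$ almost
surely. All these variables are standard normal, so they converge in $L^2$.
\end{proof}

\begin{lemma}\label{l:signs}
Let $A$ and $B$ be disjoint finite sets. Then $\E\xi_A\xi_B\leq0$. If $N(A)$ and
$N(B)$ are positive, then $\E W_AW_B\leq0$. Also
$\E\cov(X_u,X_w|\F_A)\geq0$ for all $u,w$.
\end{lemma}

\begin{proof}
Write $W_{A,k}=\Phi^{-1}(F(S_{A,k}\,|\,y))$. Here $y$ denotes the coordinates
outside $A$, and $F(\cdot\,|\,y)$ is the conditional distribution function of
$S_{A,k}$. By (F2), $F(s|y)$ is decreasing in $y$. So $W_{A,k}$ is increasing in
the coordinates inside $A$ and decreasing in those outside $A$. The same holds
with $B$ in place of $A$.

Now fix all the coordinates outside $A$. As functions of the remaining
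coordinates, $W_{A,k}$ is increasing and $W_{B,k}$ is decreasing, because $A$
lies outside $B$. By (F1),
$$
\E(W_{A,k}W_{B,k}\,|\,\G_{A,k})
\leq\E(W_{A,k}|\G_{A,k})\,\E(W_{B,k}|\G_{A,k})=0.
$$
The variables $\xi_{A,k}$ and $\xi_{B,k}$ have the same monotonicity and
centring properties, so $\E\xi_{A,k}\xi_{B,k}\leq0$ too. Finally,
$\cov(Y_u,Y_w|\G_{A,k})\geq0$ by (F1). Lemma \ref{l:approx} lets us take
$k\to\infty$ in each of the three statements.
\end{proof}

\begin{lemma}\label{l:parts}
Let $A\subset\Lambda$ with $N(\Lambda)>0$. Then
$$
\E\xi_AW_\Lambda=\E\int\Gamma_A(S_A+t)\,g'_\Lambda(S_\Lambda+t)\,dt.
$$
If $N(A)>0$, then $\E W_AW_\Lambda\geq\E(T_A/T_\Lambda)$.
\end{lemma}

\begin{proof}
Let $\zeta$ be $\xi_A$ or $W_A$, and put $\Gamma(y)=\E(\zeta I(S_A>y)|\F_A)$.
Given $\F_A$, the variable $\zeta$ is a centred increasing function of $S_A$,
so $\Gamma\geq0$. Both $g_\Lambda$ and $r=S_\Lambda-S_A$ are $\F_A$-measurable.

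The truncation $g_K=\max(-K,\min(g_\Lambda,K))$ is absolutely continuous, with
derivative $g'_K=g'_\Lambda I(|g_\Lambda|<K)$. Hence
$$g_K(S_\Lambda)=-K+\int I(S_A>y)\,g_K'(y+r)\,dy.$$
Multiply by $\zeta$, and take expectations by first conditioning on $\F_A$. Then
let $K\to\infty$, using $L^2$ convergence on the left and monotone convergence
on the right. This gives
$$\E\zeta W_\Lambda=\E\int\Gamma(y)\,g'_\Lambda(y+r)\,dy.$$
For $\zeta=\xi_A$, substitute $y=S_A+t$. For $\zeta=W_A$ we have
$\Gamma(y)=\int_{g_A(y)}^\infty w\phi(w)\,dw=\phi(g_A(y))$. Restricting the
integral to $\{f_A>0\}$ then gives
$$
\E W_AW_\Lambda\geq
\E\Big[\frac{\phi(W_A)}{f_A(S_A)}\,g'_\Lambda(S_\Lambda)\Big]
=\E\frac{T_A}{T_\Lambda}.
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:key}]
By Lemma \ref{l:parts}, the left side of \eqref{e:keyV} equals
$\E(W_\Lambda\sum_i\xi_{A_i})$. This is at most $\|\sum_i\xi_{A_i}\|_2$, and by
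Lemma \ref{l:signs} the square of this norm is at most $\sum_iV(A_i)$.

For \eqref{e:keyT}, put $a_i=\E(T_{A_i}/T_\Lambda)$. By Lemma \ref{l:parts},
$0\leq a_i\leq\E W_{A_i}W_\Lambda\leq1$. Using Lemma \ref{l:signs} again,
$$
\sum_ia_i^2\leq\E\Big(W_\Lambda\sum_ia_iW_{A_i}\Big)
\leq\Big\|\sum_ia_iW_{A_i}\Big\|_2\leq\Big(\sum_ia_i^2\Big)^{1/2}.$$
\end{proof}

It remains to show that finite susceptibility removes the influence of distant
spins. Newman's covariance inequality does not apply directly, since a
conditional expectation need not be Lipschitz.

\begin{lemma}\label{l:tail}
Suppose that the $X_u$ are identically distributed. Let $c=\min_a\E|X_0-a|$ and
$\psi(x)=\max(-K,\min(x,K))$. For every finite $A$ containing $0$,
$$
c\,\var\big(\E(\psi(X_0)|\F_A)\big)\leq2K\sum_{u\notin A}\cov(X_0,X_u).
$$
\end{lemma}

\begin{proof}
We may assume that the mean is zero. List the perturbed spins in
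$C_k\setminus A$ as $Y_1,\dots,Y_m$, and put
$M_j=\E(\psi(Y_0)|Y_1,\dots,Y_j)$.

Let $Q$ be the common quantile function of the $Y_j$. The function
$q(r)=\int_r^1Q$ is concave and vanishes at $0$ and $1$. Also
$2q(1/2)=\min_a\E|Y_0-a|\geq c$. Hence $q(r)\geq c\,r(1-r)$. If $R$ is uniform
on $(0,1)$ and $\mu$ is an increasing function with values in $[-K,K]$, then
Cauchy--Schwarz gives
\begin{equation}\label{e:onedim}
c\var\mu(R)\leq2Kc\int r(1-r)\,d\mu(r)\leq2K\int q\,d\mu
=2K\,\E[Q(R)\mu(R)].
\end{equation}

Let $R_j$ be the conditional distribution function of $Y_j$ given
$Y_1,\dots,Y_{j-1}$, evaluated at $Y_j$. Given these earlier spins, $R_j$ is
uniform, and by (F2) $M_j$ is an increasing function of $R_j$. By
\eqref{e:onedim},
$$c\,\E(M_j-M_{j-1})^2\leq2K\,\E[Q(R_j)\psi(Y_0)].$$

Now condition on $Y_j$ alone. As functions of the other spins, $Q(R_j)$ is
decreasing by (F2), while $\psi(Y_0)$ is increasing. Let
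$\eta(Y_j)=\E(\psi(Y_0)|Y_j)$, which is increasing by (F2). Then
$$
\E[Q(R_j)\psi(Y_0)]\leq\E[Q(R_j)\eta(Y_j)]\leq\E[Y_j\eta(Y_j)]
\leq\cov(Y_0,Y_j).
$$
The first step is (F1). The second is the rearrangement inequality, since
$Q(R_j)$ has the same law as $Y_j$. The third holds because $y-\psi(y)$ is
increasing.

The perturbation does not change the covariance of distinct spins. Summing over
$j$ therefore bounds $c\var M_m$ by the required quantity. Finally let
$k\to\infty$, using Lemma \ref{l:approx}.
\end{proof}

\section{Necessity of the conditions}\label{s:examples}

The first example satisfies all three of our conditions. In it, the
unconditional entropy falls when the block is doubled, and the conditional
entropy falls between two consecutive lengths.

\begin{example}
Let $(\sigma_{2u})$ and $(\sigma_{2u+1})$ be independent stationary Markov
chains on $\{0,1\}$, each changing state with probability
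$\epsilon\in(0,1/2)$. Let the $G_u$ be standard normals conditioned on
$|G_u|\leq K$, independent of each other and of the chains. Put
$$X_u=25K\sigma_u+(1+\sigma_u)G_u,\qquad u\in\Z.$$
The law of $(\sigma_u)$ is ferromagnetic, and $\sigma_u$ is an increasing
function of $X_u$. So the finite-dimensional densities satisfy \eqref{e:mtp}.
The covariances decay exponentially, and $H(B_1)\geq h(G_0)>-\infty$.

For $n\leq6$ the noise in $S_{B_n}$ has modulus at most $12K$. Hence $S_{B_n}$
determines $\Sigma=\sigma_1+\dots+\sigma_n$, and
$$
h(S_{B_n}/\sqrt n)=\mathrm{Ent}(\Sigma)+h_n,\qquad
H(B_n)=\mathrm{Ent}(\Sigma|\F_{B_n})+h_n.
$$
Here $\mathrm{Ent}$ is discrete entropy and $h_n=h(S_{B_n}/\sqrt n\,|\,\Sigma)$.

Let $K\to\infty$ and $\epsilon\to0$. The variance bound and the entropy power
inequality give
$$h_n=\tfrac12\log(2\pi e)+\tfrac12\E\log(1+3\Sigma/n)+o(1).$$
Also $\mathrm{Ent}(\Sigma|\F_{B_n})\to0$, since $\sigma_{-1}$ and $\sigma_0$
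predict $\Sigma$ with probability tending to one. For $n=3$, the limiting law of
$\Sigma/n$ is uniform on $\{0,\frac13,\frac23,1\}$. For $n=2$ and $n=6$, it
gives masses $\frac14,\frac12,\frac14$ to $0,\frac12,1$. Therefore
\begin{align*}
h(S_{B_6}/\sqrt6)-h(S_{B_3}/\sqrt3)
&\to\tfrac18\log\tfrac{25}{24}-\tfrac12\log2<0,\\
H(B_3)-H(B_2)&\to-\tfrac18\log\tfrac{25}{24}<0.
\end{align*}
\end{example}

The second example shows that the FKG inequalities cannot replace Condition
\ref{c:lattice}.

\begin{example}
For small $\epsilon>0$, take the stationary Gaussian sequence with spectral
density $s(t)=1+\epsilon(\cos2t+\cos3t)$ relative to $dt/2\pi$. Its covariances
are non-negative, so it obeys the FKG inequalities by Pitt's theorem
\cite{Pitt}. Put $q_j=\frac1{2\pi}\int_0^{2\pi}\cos(jt)\,s(t)^{-1}dt$. The
covariance matrix of $(X_u)_{u\in A}$ given $\F_A$ is the inverse of
$(q_{u-w})_{u,w\in A}$. So
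$$N(B_1)=1/q_0,\qquad N(B_2)=2/(q_0+q_1).$$
Expanding $1/s$ gives $q_1=\epsilon^2/2+O(\epsilon^3)>0$. Hence
$H(B_2)<H(B_1)$.
\end{example}

Finally, if the single-spin measures are allowed to vary, then
super-additivity characterises the ferromagnetic interactions.

\begin{proposition}
Let $\Psi\in C^2(\mathbb R^m)$. Consider the laws proportional to
$e^{\Psi(x)}\prod_j\mu_j(dx_j)$, where the $\mu_j$ are compactly supported
probability measures. The function $N$ is super-additive for all these laws if
and only if $\partial_i\partial_j\Psi\geq0$ everywhere, for all $i\neq j$.
\end{proposition}

\begin{proof}
Sufficiency is Theorem \ref{t:super}. For necessity suppose, after relabelling
and translating, that $\partial_1\partial_2\Psi(0)=-\kappa<0$. For $j\geq3$,
take $\mu_j$ to be the point mass at $0$, and drop these coordinates from the
notation.

We can choose $\mu_1$ and $\mu_2$ so that $(U,U')=(X_1,X_2)/\epsilon$ has
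density proportional to $\phi(u)\phi(u')e^{w(u,u')}$ on the square
$|u|,|u'|\leq\epsilon^{-1/2}$, where
$$
w(u,u')=\Psi(\epsilon u,\epsilon u')-\Psi(\epsilon u,0)-\Psi(0,\epsilon u')
+\Psi(0,0).
$$
Uniformly on this square, $w=-(\kappa+o(1))\epsilon^2uu'$ as $\epsilon\to0$.
Expanding the exponential shows that $\E U^2$ and $\E U'^2$ are
$1+o(\epsilon^2)$, and that $\E UU'=-\kappa\epsilon^2+o(\epsilon^2)$. It also
shows that $D(\law(U,U')\|\gamma_1^{\otimes2})=O(\epsilon^4)$, since relative
entropy is bounded by the $\chi^2$ divergence. By the chain rule,
$$
h(U|U')\geq\tfrac12\log2\pi+\tfrac12\E U^2
-D(\law(U,U')\|\gamma_1^{\otimes2})=\tfrac12\log(2\pi e)+o(\epsilon^2),
$$
and the same bound holds for $h(U'|U)$. Thus
$$N(\{1\})+N(\{2\})\geq2\epsilon^2+o(\epsilon^4),$$
whereas
$$
N(\{1,2\})\leq\E(X_1+X_2)^2=2\epsilon^2-2\kappa\epsilon^4+o(\epsilon^4).
$$
So super-additivity fails for small $\epsilon$.
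\end{proof}

\end{document}
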